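# ON THE NEARLY ROOT-$n$ ESTIMATION OF EXACT BANDWIDTHS AND DENSITY FUNCTIONALS UNDER ALGEBRAIC SINGULARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The kernel estimator of an integrated squared density derivative is exactly unbiased at a bandwidth $g_{\rm BA}$ that depends on the unknown density. For the Gaussian kernel, in any dimension, we construct a selector of $g_{\rm BA}$ with relative error $O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. The resulting mean squared error is asymptotically equal to that of the best fixed bandwidth. This holds at each fixed density with algebraic singularities for which the functional is finite. The class allows jumps, corners, cusps and poles of unknown position and order. In the same class we estimate the exact MISE-optimal bandwidth at the same rate whenever $\int f^2<\infty$, and we estimate $\int f^2$ efficiently whenever $\int f^3<\infty$, without the $d/4$ derivatives required by the minimax theory. The results are not uniform over the class.

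**Keywords:** Bias extrapolation, density functional, efficiency, exact optimal bandwidth, non-smooth density.

**AMS Subject Classification (2020):** 62G05, 62G07, 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ with an unknown square integrable density $f$ and characteristic function $\varphi$. Put $\mu(dt)=(2\pi)^{-d}|\varphi(t)|^2dt$. For even $r\ge0$ we consider the functional

$$\theta_r=\int|t|^r\mu(dt). \tag{1}$$

Thus $\theta_0=\int f^2$. For $d=1$ we have $\theta_r=\int (f^{(r/2)})^2$, which up to its sign is the quantity $\psi_r=\int f^{(r)}f$ used in plug-in bandwidth selection. Its Gaussian kernel estimator is

$$\hat\theta_r(g)=\frac1{n^2}\sum_{i,j=1}^nK_g(X_i-X_j),\qquad K_g=(-\Delta)^{r/2}\phi_g, \tag{2}$$

where $\phi_g$ is the $N(0,g^2I_d)$ density. We write ${\rm MSE}(g)$ for its mean squared error.

For $d=1$, Chacón and Tenreiro (2009) compared three choices of $g$: the exact minimizer of the MSE, the asymptotically optimal bandwidth $g_0$ of Jones and Sheather (1991), and a bandwidth $g_{\rm BA}$ at which the bias is exactly zero. The three are asymptotically equivalent for smooth $f$. In their finite sample calculations, however, $g_0$ could be very poor while $g_{\rm BA}$ stayed close to optimal. They proposed $g_{\rm BA}$ as the target for data-driven selectors and left the construction of such selectors open.

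There is a serious obstacle to this proposal. For $r=0$ and bounded $f$ we have ${\rm MSE}(g_{\rm BA})=O(n^{-1})$ however rough $f$ may be. A genuine estimator attains this rate over a smoothness ball only if there are at least $r+d/4$ derivatives (Bickel and Ritov, 1988; Birgé and Massart, 1995), and efficient estimators are available above this threshold (see also Laurent, 1996, and Giné and Nickl, 2008). For the same reason, the root-$n$ bandwidth selectors for density estimation of Hall, Sheather, Jones and Marron (1991) and Chiu (1991) assume more than four derivatives. Cross-validation tolerates jumps and kinks, but converges more slowly (van Es, 1992). A single jump across a hypersurface already brings the Sobolev smoothness below $1/2$.

We show that this obstacle disappears on a wide nonparametric class $\mathcal A$ of densities with algebraic singularities. It contains the gamma, beta and Dirichlet densities, truncated normal mixtures, all smooth positive bounded-derivative reweightings of these, and the density of any piecewise polynomial function of a normal vector. For each $f\in\mathcal A$ and every $\varepsilon>0$ we prove the following.

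1. If $\theta_r<\infty$, then $g_{\rm BA}$ can be estimated with relative error $O(n^{-1/2+\varepsilon})$, and the selected estimator has mean squared error $(1+o(1))\inf_g{\rm MSE}(g)$.
2. If $\theta_0<\infty$, then the exact optimal bandwidth of the Gaussian kernel density estimator can be estimated with relative error $O(n^{-1/2+\varepsilon})$.
3. If $\theta_r<\infty$, then $\theta_r$ can be estimated with mean squared error $O(n^{-1+\varepsilon})$. The same estimator is efficient if $K_g*f$ converges in $L_2(f)$ as $g\to0$. For $r=0$ this condition says exactly that the information bound is finite.

The procedures use no information about the singularities or about $\varepsilon$. The results are asymptotic at a fixed $f$, and we make no claim about small samples.

Our method is to learn the bias function at large bandwidths, where it is estimated almost at the parametric rate, and to extrapolate it to small ones. Extrapolation with *known* exponents is classical in kernel smoothing (Schucany and Sommers, 1977). Moon *et al.* (2018) use it for functionals of densities bounded above and below on an unknown support. They assume that the boundary terms expand in integer powers of the bandwidth, and verify this for a cube. Berrett and Samworth (2023) obtain efficiency with deterministic weights for bounded densities, under an integrability condition that restricts the boundary behaviour as $d$ grows. Both papers treat functionals that we do not consider.

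Extrapolation with *unknown* exponents goes back to Aitken and to Shanks (1955). Jacod and Todorov (2014) use it to pass a minimax barrier in volatility estimation, and Bibaut and van der Laan (2017) estimate leading exponents in order to choose a smoothing parameter. Juditsky and Nemirovski (2009) study the recovery of unknown exponential polynomials in noise. Our choice of fitting range follows the principle of Lepski (1990). The expansions that we need come from the meromorphic continuation of powers of polynomials (Atiyah, 1970; Bernstein, 1972), a tool applied to marginal likelihoods by Watanabe (2009).

Section 2 defines $\mathcal A$ and gives the expansions. Section 3 presents the bandwidth selectors, and Section 4 the efficient estimator. Section 5 compares our conditions with the classical ones for gamma densities. Section 6 contains the proofs.

## 2. Densities with algebraic singularities

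An *algebraic weight* on $\mathbb R^N$ is a function $u$ that equals $\prod_{j=1}^kP_j^{a_j}$ on $\{P_1>0,\dots,P_k>0\}$ and zero elsewhere. Here the $P_j$ are real polynomials, the $a_j$ are real numbers, and $u(y)(1+|y|)^{-M}$ is required to be integrable for some $M$. Negative and zero exponents are allowed.

A density on $\mathbb R^d$ belongs to $\mathcal A$ if it is the density of $S(T(Y))$, where:

- (A1) $Y$ takes values in some $\mathbb R^N$, and its density is a finite sum $\sum_i\chi_iu_i$ with real Schwartz functions $\chi_i$ and algebraic weights $u_i$.
- (A2) $T\colon\mathbb R^N\to\mathbb R^d$ is polynomial on each piece of a finite partition of $\mathbb R^N$ into semialgebraic sets.
- (A3) $S\colon\mathbb R^d\to\mathbb R^d$ has bounded derivatives of every positive order, and $|S(x)-S(x')|\ge c|x-x'|$ for some $c>0$.

All these ingredients are unknown. The $\chi_i$ and $S$ are infinite-dimensional parameters, and because of $S$ the singular set need not be algebraic. When $S$ is the identity, the laws so obtained are closed under finite mixtures, independent sums and products, marginalization and semialgebraic truncation. The output of a ReLU network with normal or uniform input is another example, whenever it has a density.

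A *power-log sum* is a finite sum

$$F(g)=\sum_ig^{\lambda_i}Q_i(\log g)$$

with distinct real exponents $\lambda_i$ and nonzero real polynomials $Q_i$. Its *length* is $\sum_i(1+\deg Q_i)$. A function has a *power-log expansion* if, for every $L$, it differs from some power-log sum by $O(g^L)$ as $g\to0$.

**Theorem 1.** *Let $f\in\mathcal A$ and $k\ge1$, and let $\Psi$ be a real even Schwartz function on $\mathbb R^{kd}$. Then*

$$g\mapsto\mathbb E\,\Psi\Big(\frac{X_2-X_1}g,\dots,\frac{X_{k+1}-X_1}g\Big)$$

*has a power-log expansion.*

The later theorems use the assumption $f\in\mathcal A$ only through this conclusion, with $k\le2$. By Taylor's formula they therefore also hold for densities with square integrable derivatives of all orders, such as Student densities, whose tails are too heavy for $\mathcal A$.

## 3. Selection of the exact bandwidths

Let $U(g)$ be the average of $K_g(X_i-X_j)$ over $i\ne j$. Its mean is

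$$R_r(g)=\int|t|^re^{-g^2|t|^2/2}\mu(dt).$$

Suppose that $\theta_r<\infty$ and put $\tau(g)=\theta_r-R_r(g)$. The bias of (2) is

$$B(g)=n^{-1}K_g(0)+(1-n^{-1})R_r(g)-\theta_r=n^{-1}\{K_g(0)-R_r(g)\}-\tau(g). \tag{3}$$

Since $K_g(0)=K_1(0)g^{-r-d}$ with $K_1(0)>0$, the function $B$ decreases strictly from $\infty$ to $-\theta_r$. Its only zero is $g_{\rm BA}$. The difficult term in (3) is $\tau$, which involves arbitrarily fine scales.

We use the following rule to extrapolate any function of the form

$$b(g)=g^{-p}\,\mathbb E\Psi\{(X_1-X_2)/g\}, \tag{4}$$

where $p>0$ and the even Schwartz function $\Psi$ are known. Let $\hat b(g)$ be the corresponding U-statistic. For $n\ge3$ put

$$m=\lceil\log\log n\rceil,\qquad\gamma=e^{-\sqrt{\log n}},\qquad w(g)=n^{-1/2}(\log n)\,g^{-p}.$$

*Step 1.* Set $\hat\alpha=\log\hat b(\gamma)/\log\gamma-1/m$. If this is undefined or not positive, set $\hat\alpha=1$.

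*Step 2.* Let $\hat J$ be the least integer $J\in[0,\log_2n]$ for which some power-log sum $F$, of length at most $m$ and with all exponents at least $\hat\alpha$, satisfies

$$|F(2^{-j})-\hat b(2^{-j})|<2w(2^{-j})\quad\text{for all integers }J\le j\le\log_2n. \tag{5}$$

*Step 3.* Let $\tilde b$ be such a sum for $J=\hat J$.

The value $J=\lfloor\log_2n\rfloor$ is always feasible. The inequalities in (5) are strict, so we may take for $\tilde b$ the first solution in a fixed enumeration of the sums with rational parameters. This makes the rule measurable.

We first apply it to

$$b_1(g)=R_r(g/2)-R_r(g),$$

which has the form (4) with $p=r+d$. Since $\tau(g)=\sum_{i\ge0}b_1(2^{-i}g)$, we put $\tilde\tau(g)=\sum_{i\ge0}\tilde b_1(2^{-i}g)$. Our selector solves the empirical version of the exact bias equation:

$$\hat g=\min\big\{g\in[n^{-1},1]:\ n^{-1}\{K_g(0)-U(g)\}\le\tilde\tau(g)\big\}.$$

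Here and below the minimum of the empty set is $1$. We say that a sequence of events holds *with overwhelming probability* (w.o.p.) if their probabilities are $1-O(n^{-L})$ for every $L$.

**Theorem 2.** *Let $f\in\mathcal A$ and $\theta_r<\infty$.*

a) *For every $\varepsilon>0$, w.o.p. $|\hat g/g_{\rm BA}-1|\le n^{-1/2+\varepsilon}$.*

b) *We have $\mathbb E\{\hat\theta_r(\hat g)-\hat\theta_r(g_{\rm BA})\}^2=o({\rm MSE}(g_{\rm BA}))$ and*

$$\frac{\mathbb E\{\hat\theta_r(\hat g)-\theta_r\}^2}{\inf_{g>0}{\rm MSE}(g)}\to1.$$

**Remark 1.** No selector satisfies part b) at all densities. For $r=0$, equation (3) gives $n^{-1}g_{\rm BA}^{-d}\to0$. By (10) and Lemma 4 below, ${\rm MSE}(g_{\rm BA})=O(n^{-1})$ for every bounded $f$. But Ritov and Bickel (1990) proved that no estimator of $\int f^2$ has this rate at every bounded density.

The same rule solves the problem for which the $\theta_r$ are usually wanted. Let ${\rm MISE}(h)$ be the mean integrated squared error of the density estimator $n^{-1}\sum_i\phi_h(\cdot-X_i)$. The derivative of its integrated squared bias with respect to $\log h$ is

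$$b_2(h)=2h^2\{R_2(h)-R_2(\sqrt2h)\}.$$

This has the form (4) with $p=d$, and it is finite even if $\theta_2=\infty$. With $c_d=d(4\pi)^{-d/2}$, define

$$\hat h=\min\{h\in[n^{-1},1]:\ nh^d\,\tilde b_2(h)\ge c_d\}.$$

**Theorem 3.** *Let $f\in\mathcal A$ be square integrable. For large $n$ the MISE has a minimizer. For any choice $h_{\rm MISE}$ of minimizer and every $\varepsilon>0$, w.o.p.*

$$|\hat h/h_{\rm MISE}-1|\le n^{-1/2+\varepsilon}.$$

The exponent $1/2$ in Theorems 2 and 3 cannot be increased. Indeed, $\mathcal A$ contains the normal scale family, in which both bandwidths are proportional to the scale.

## 4. Efficient estimation of the functional

The extrapolated bias can also be removed directly. Put

$$\tilde\theta^{(j)}=U(2^{-j})+\tilde\tau(2^{-j}),\qquad J^*=\Big\lfloor\frac{\log_2n}{2r+d+1}\Big\rfloor.$$

The right choice of $j$ depends on the growth of $v(g)=\mathbb E\ell_g(X_1)^2$, where $\ell_g=K_g*f$. Let $\hat v$ be the average of $K_\gamma(X_i-X_j)K_\gamma(X_i-X_k)$ over distinct $i,j,k$, which is unbiased for $v(\gamma)$. Let $\hat J$ be the index selected for $b_1$. We define $\tilde\theta_r$ as $\tilde\theta^{(J^*)}$ if $\hat v\le\log n$ and as $\tilde\theta^{(\hat J)}$ otherwise, truncated in both cases to $[-n,n]$.

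**Theorem 4.** *Let $f\in\mathcal A$ and $\theta_r<\infty$.*

a) *For every $\varepsilon>0$, $\mathbb E(\tilde\theta_r-\theta_r)^2=O(n^{-1+\varepsilon})$.*

b) *If $\ell_g$ converges in $L_2(f)$ to a function $\ell$ as $g\to0$, then*

$$n\,\mathbb E\Big[\tilde\theta_r-\theta_r-\frac2n\sum_{i=1}^n\{\ell(X_i)-\theta_r\}\Big]^2\to0.$$

*Consequently, with $\sigma^2=4\operatorname{Var}\ell(X_1)$, we have $n\mathbb E(\tilde\theta_r-\theta_r)^2\to\sigma^2$, $\sqrt n(\tilde\theta_r-\theta_r)\to N(0,\sigma^2)$ in law, and $4(\hat v-\tilde\theta_r^2)\to\sigma^2$ in probability.*

c) *For $r=0$ the condition in b) holds if and only if $\int f^3<\infty$, and then $\ell=f$.*

The variance $\sigma^2$ is the nonparametric information bound, and knowing that $f\in\mathcal A$ does not lower it. Indeed, let $\chi$ be smooth and compactly supported with $\int\chi f=0$. The path $f(1+s\chi)$ stays in $\mathcal A$ for small $s$, and the derivative of $\theta_r$ along it at zero is $2\int\ell\chi f$. Such functions $\chi$ are dense among all centred scores.

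**Remark 2.** Since $\tau(g)\ge cg^2$ for small $g$, we have $g_{\rm BA}=O(n^{-1/(r+d+2)})$. Theorem 2 and Lemma 4 then give $\inf_g{\rm MSE}(g)\ge cn^{-(d+4)/(r+d+2)}$. So for $r\ge4$ the estimator $\tilde\theta_r$ improves on the exact optimal bandwidth by a power of $n$, at every $f\in\mathcal A$ with $\theta_r<\infty$.

## 5. Case study: gamma densities

Let $d=1$ and $f(x)=x^{a-1}e^{-x}/\Gamma(a)$ for $x>0$, so that $|\varphi(t)|^2=(1+t^2)^{-a}$. Then $\theta_r<\infty$ if and only if $a>(r+1)/2$. The function $\tau(g)$ has order $g^{2a-r-1}$, $g^2|\log g|$ or $g^2$ according as $a$ is smaller than, equal to or larger than $(r+3)/2$.

In the first two cases $\theta_{r+2}=\infty$, so the usual target $g_0$ is not defined. In the first case $g_{\rm BA}$ has order $n^{-1/(2a)}$, so even its exponent has to be learned from the data.

Splitting $f$ with a smooth cutoff at $x/2$ gives $|\ell_g(x)|\le C(1+x^{a-1-r})$ for $x>0$ and $g\le1$. By dominated convergence, Theorem 4 b) applies when $a>2(r+1)/3$. The table shows the value that $a$ has to exceed in each case.

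| | general $r$ | $r=0$ | $r=2$ | $r=4$ |
|---|---|---|---|---|
| Theorems 2 and 4 a) apply | $(r+1)/2$ | $1/2$ | $3/2$ | $5/2$ |
| Theorem 4 b) applies | $2(r+1)/3$ | $2/3$ | $2$ | $10/3$ |
| Sobolev smoothness exceeds $r+1/4$ | $r+3/4$ | $3/4$ | $11/4$ | $19/4$ |
| $g_0$ is defined | $(r+3)/2$ | $3/2$ | $5/2$ | $7/2$ |

Theorem 3 applies for all $a>1/2$, that is, whenever the MISE is finite. The smoothness condition behind root-$n$ plug-in selection requires $a>19/4$.

The gap widens with the dimension. A product of $d$ such densities has Sobolev smoothness above $d/4$ only if $a>(d+2)/4$, whereas $\tilde\theta_0$ is efficient for all $a>2/3$ in every dimension.

## 6. Proofs

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or on the bandwidth.

We need one result from algebra. Let $P_0,\dots,P_k$ be nonzero polynomials in $\xi$, not all constant, and write $P^s=\prod_jP_j^{s_j}$ and $\mathbf 1=(1,\dots,1)$. Then

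$$A(s)P^s=\mathcal D(s)P^{s+\mathbf 1}, \tag{6}$$

where $A$ is a finite product of nonzero real affine functions of $s$, and $\mathcal D(s)$ is a differential operator in $\xi$ with coefficients polynomial in $(\xi,s)$. This is due to Sabbah (1987) and Gyoja (1993). The global form stated here also follows, by the Nullstellensatz, from Theorem 1.5.1(ii) of Budur *et al.* (2021).

**Lemma 1.** *Let $u$ be an algebraic weight, $P_0$ a nonconstant real polynomial and $L>0$. There are a number $M$ and a nonzero polynomial $q$ with only real roots such that, for every Schwartz function $\chi$, the function*

$$z\mapsto q(z)\int_{\{P_0>0\}}P_0^z\,\chi u,\qquad\operatorname{Re}z>0,$$

*extends holomorphically to $\operatorname{Re}z>-L$ and is $O((1+|z|)^M)$ for $-L<\operatorname{Re}z\le1$.*

*Proof.* We may assume that $u\neq0$. Let $P_1,\dots,P_k$ and $a=(a_1,\dots,a_k)$ define $u$, and extend $P^s$ by zero outside $\{P_0>0,\dots,P_k>0\}$. Fix an integer $l>L+1+\max_j|a_j|$. Iterating (6) gives $A_l(s)P^s=\mathcal D_l(s)P^{s+l\mathbf 1}$, with $A_l$ and $\mathcal D_l$ of the same kind as $A$ and $\mathcal D$.

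When all the $\operatorname{Re}s_j$ are large, the extension by zero is smooth enough to integrate by parts. Hence, with $\mathcal D_l^*$ the formal transpose,

$$A_l(s)\int P^s\chi=\int P^{s+l\mathbf 1}\,\mathcal D_l^*(s)\chi=:G(s). \tag{7}$$

The function $G$ is holomorphic where all $\operatorname{Re}s_j>-l$. On the set where $\operatorname{Re}s_0>0$ and $\operatorname{Re}s_j\ge a_j$ for $j\ge1$, the function $|P^s|$ is bounded by $u$ times a polynomial in $|\xi|$, locally uniformly in $s$. The left side of (7) is therefore continuous on this set and holomorphic in its interior, and (7) holds throughout the set.

Choose $e\in(0,1]^k$ outside finitely many hyperplanes, so that no affine factor of $A_l(z,a+\lambda e)$ vanishes identically in $(z,\lambda)$. Then

$$A_l(z,a+\lambda e)=\lambda^\nu\{q(z)+O(\lambda)\}$$

for some integer $\nu\ge0$, where $q$ is a product of nonzero real affine functions of $z$. Divide (7) by $\lambda^\nu$ and let $\lambda\downarrow0$. For $\operatorname{Re}z>0$, the function in the statement is the limit of $\lambda^{-\nu}G(z,a+\lambda e)$. Since this limit exists, it equals the Taylor coefficient

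$$\frac1{2\pi i}\oint_{|\lambda|=1}G(z,a+\lambda e)\,\lambda^{-\nu-1}d\lambda.$$

This expression is holomorphic for $\operatorname{Re}z>-L$. It satisfies the stated bound with $M$ the degree of $\mathcal D_l$ in $s$. □

*Proof of Theorem 1.* Up to null sets, each piece in (A2) is a finite disjoint union of sets defined by strict polynomial inequalities. We absorb their indicators into the weights. The expectation is then a finite sum of integrals

$$\int\Psi\{H(\xi)\eta(\xi)/g\}\,\chi(\xi)u(\xi)\,d\xi. \tag{8}$$

Here $\xi=(y_0,\dots,y_k)$, $\chi$ is a Schwartz function and $u$ is an algebraic weight. The vector $\eta=(x_i-x_0)_{1\le i\le k}$ is polynomial in $\xi$, each $x_i$ being a polynomial in $y_i$. The matrix $H$ is block diagonal, with blocks $\int_0^1DS(x_0+s(x_i-x_0))ds$.

By (A3) we have $|H\eta|\ge c|\eta|$ everywhere. Since $DS$ is Lipschitz and uniformly invertible, there is also a $\delta>0$ such that $H$ is uniformly invertible on $\{|\eta|\le\delta\}$. Let $\zeta$ be a smooth function that equals one near the origin and is supported in the ball of radius $\delta$. Inserting the factor $\zeta(\eta)$ in (8) changes the integral by $O(g^L)$ for every $L$.

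The derivatives of $H$ grow at most polynomially. Hence $\Psi\{H(\xi)x\}\zeta(\eta(\xi))\chi(\xi)$ is a Schwartz function of $(\xi,x)$, even in $x$. By Fourier inversion in $x$ it equals $\int\cos(t\cdot x)\,\omega(\xi,t)\,dt$ for a real Schwartz function $\omega$. With the polynomial $P(\xi,t)=t\cdot\eta(\xi)$, the modified integral is a constant plus

$$I(g)=\iint\{\cos(P/g)-1\}\,\omega(\xi,t)u(\xi)\,d\xi\,dt.$$

We may assume that $P\ne0$. For $0<\operatorname{Re}z<1$, Fubini's theorem gives

$$\int_0^\infty I(g)g^{z-1}dg=\Gamma(-z)\cos(\pi z/2)\,Z_\omega(z),\qquad Z_\omega(z)=\iint|P|^z\omega u. \tag{9}$$

Apply Lemma 1 to $P$ and to $-P$. It shows that $Z_\omega$ continues meromorphically to $\operatorname{Re}z>-L$ with finitely many poles, all real. Its growth in $|\operatorname{Im}z|$ is bounded by a power that does not depend on $\omega$.

Since $P$ is linear in $t$ and $u$ does not depend on $t$, replacing $\omega$ by $\lambda^{-kd}\omega(\xi,t/\lambda)$ multiplies $Z_\omega(z)$ by $\lambda^z$. Differentiating at $\lambda=1$ gives $zZ_\omega(z)=Z_{\omega_1}(z)$, where $\omega_1=-\operatorname{div}_t(t\omega)$ is again a Schwartz function. By iteration, $Z_\omega$ decays faster than any power of $|\operatorname{Im}z|$, uniformly for $-L<\operatorname{Re}z\le1/2$. In this strip the factor $\Gamma(-z)\cos(\pi z/2)$ has its only pole at zero, and grows polynomially by Stirling's formula.

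We can therefore invert (9) along $\operatorname{Re}z=1/2$ and move the line of integration to $\operatorname{Re}z=-L'$, where $L'\in(L-1,L)$ avoids the poles. A pole $z_0$ contributes $g^{-z_0}$ times a polynomial in $\log g$, and the remaining integral is $O(g^{L'})$. As $L$ is arbitrary, the proof is complete. □

We record some consequences of Theorem 1. Suppose that a function $b$ has a power-log expansion and is bounded below near zero by a positive multiple of a power of $g$. Then

$$b(g)\sim c\,g^\alpha|\log g|^\kappa$$

for a real $\alpha$ and an integer $\kappa\ge0$, and no exponent below $\alpha$ occurs in its expansion. We call $\alpha$ the *index* of $b$. If $b(g)\to0$, then $\alpha>0$. If in addition $gb'(g)$ has an expansion, then integrating its leading term shows that $gb'(g)/b(g)\to\alpha$.

With $y=g^2|t|^2$ we have

$$b_1(g)=\int|t|^r(e^{-y/8}-e^{-y/2})\,d\mu,\qquad b_2(g)=\int2y(e^{-y/2}-e^{-y})\,d\mu.$$

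Hence $\tau(g)\ge b_1(g)\ge cg^2$ and $b_2(g)\ge cg^4$ for $g\le1$. Under the assumptions of the relevant theorems, all three functions tend to zero by dominated convergence. The operator $g\,d/dg$ preserves the form (4), so all the preceding statements apply to $\tau$, $b_1$ and $b_2$. The functions $\tau$ and $b_1(g)=\tau(g)-\tau(g/2)$ have the same index.

The next lemma shows that extrapolation is stable, however close the exponents are to one another.

**Lemma 2.** *Let $E(x)=\sum_iQ_i(x)z_i^x$, where the $z_i\in(0,1]$ are distinct and the polynomials $Q_i$ satisfy $\sum_i(1+\deg Q_i)\le M$. For every real $x\ge M$,*

$$|E(x)|\le(2x)^M\max_{j=0,\dots,M-1}|E(j)|.$$

*Proof.* We may assume that $\sum_i(1+\deg Q_i)=M$. For a smooth function $\psi$ on $(0,\infty)$ put

$$\Lambda\psi=\sum_i\{Q_i(z\,d/dz)\psi\}(z_i).$$

Then $\Lambda(z^x)=E(x)$ for all real $x$. List the $z_i$, with multiplicities $1+\deg Q_i$, as $t_0,\dots,t_{M-1}$. The value of $\Lambda$ is unchanged if $z^x$ is replaced by its Hermite interpolation polynomial at these nodes, which is

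$$\sum_{k=0}^{M-1}e_k\prod_{i<k}(z-t_i).$$

By the mean value theorem for divided differences, $e_k=\binom xk s_k^{x-k}$ for some $s_k\in(0,1]$. Thus $|e_k|\le x^k$. The absolute values of the coefficients of $\prod_{i<k}(z-t_i)$ add up to at most $2^k$. Since $\Lambda(z^j)=E(j)$, the claim follows from $\sum_{k<M}(2x)^k\le(2x)^M$. □

**Lemma 3.** *Let $b$ be of the form (4), with a power-log expansion and index $\alpha\in(0,4]$. For every $\varepsilon\in(0,1)$, w.o.p. we have $\hat J\le\varepsilon\log_2n$ and*

$$|\tilde b(g)-b(g)|\le n^{-1/2+\varepsilon}g^{\alpha-\varepsilon}\quad\text{for all }0<g\le n^{-\varepsilon}.$$

*Proof.* By Hoeffding's (1963) inequality for bounded U-statistics,

$$\mathbb P\{|\hat b(g)-b(g)|>w(g)\}\le2e^{-c\log^2n}$$

for each nonrandom $g$. So w.o.p. $|\hat b-b|\le w$ at $\gamma$ and at all the points $2^{-j}$ with $0\le j\le\log_2n$. We work on this event, with $n$ large.

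As $\gamma=n^{-o(1)}$, we have $\hat b(\gamma)/b(\gamma)\to1$. Therefore

$$\frac{\log\hat b(\gamma)}{\log\gamma}=\alpha+O\Big(\frac{\log\log n}{\sqrt{\log n}}\Big)=\alpha+o(1/m),$$

and so $\alpha-2/m\le\hat\alpha\le\alpha$.

Put $\delta=\varepsilon/(p+6)$ and $J_0=\lceil\delta\log_2n\rceil$. Choose a power-log sum $F_0$, not depending on $n$, such that $b(g)-F_0(g)=O(g^{\alpha+1/\delta})$. Then

$$|b(g)-F_0(g)|\le Cn^{-1}g^\alpha\quad\text{for }g\le n^{-\delta}.$$

The exponents of $F_0$ are at least $\alpha\ge\hat\alpha$, and its length is eventually at most $m$. Thus $F_0$ satisfies (5) with $J=J_0$, which proves that $\hat J\le J_0$.

The difference $F_1=\tilde b-F_0$ has length at most $2m$ and exponents at least $\hat\alpha$. It satisfies $|F_1(2^{-j})|\le4w(2^{-j})$ for $J_0\le j<J_0+2m$. So Lemma 2 applies, with $M=2m$, to

$$E(x)=2^{\hat\alpha(J_0+x)}F_1(2^{-J_0-x}),$$

and

$$\max_{0\le j<2m}|E(j)|\le4n^{-1/2}(\log n)\,2^{(p+4)(J_0+2m)}\le n^{-1/2+(p+5)\delta}.$$

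Let $g\le n^{-2\delta}$ and $x=\log_2(1/g)-J_0$. For large $n$, uniformly in such $g$, we have $x\ge2m$, $(2x)^{2m}\le g^{-\delta}$ and $g^{\hat\alpha}\le g^{\alpha-\delta}$. Hence

$$|F_1(g)|=g^{\hat\alpha}|E(x)|\le n^{-1/2+(p+5)\delta}g^{\alpha-2\delta}.$$

Adding the bound for $|b-F_0|$ gives the result. □

For the variance calculations we use the Hoeffding decomposition

$$U(g)-R_r(g)=\frac2n\sum_{i=1}^n\{\ell_g(X_i)-R_r(g)\}+D_g. \tag{10}$$

Its two terms are uncorrelated, and

$$\mathbb ED_g^2=\frac2{n(n-1)}\big\{\mathbb EK_g(X_1-X_2)^2-2v(g)+R_r(g)^2\big\}.$$

Note also that $\hat\theta_r(g)=n^{-1}K_g(0)+(1-n^{-1})U(g)$.

**Lemma 4.** *Let $f$ be square integrable, let $r\ge0$ be even and let $n\ge2$.*

a) *For small $g$, $cn^{-2}g^{-2r-d}\le\mathbb ED_g^2\le Cn^{-2}g^{-2r-d}$.*

b) *For $g\le1$, $\operatorname{sd}\hat\theta_r(g)\le Cg^{d/4}\,\mathbb E\hat\theta_r(g)$.*

c) *For $g,g'\le\delta\le1$, $\operatorname{sd}\{\hat\theta_r(g)-\hat\theta_r(g')\}\le C\delta^{d/4}\,|\mathbb E\hat\theta_r(g)-\mathbb E\hat\theta_r(g')|$, where $C$ does not depend on $\delta$.*

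*Proof.* The density of $X_1-X_2$ is continuous and takes its maximum $\theta_0$ at zero. Therefore $g^{2r+d}\,\mathbb EK_g(X_1-X_2)^2$ is at most $\theta_0\int K_1^2$, and tends to this value as $g\to0$.

In the Fourier domain, the Cauchy–Schwarz inequality gives $\|\ell_g\|_\infty^2\le K_g(0)R_r(g)$, and Parseval's identity gives $\|\ell_g\|_2^2\le Cg^{-r}R_r(g)$. Since $R_r(g)\le Cg^{-r}$, we obtain

$$R_r(g)^2\le v(g)\le\|\ell_g\|_\infty\|\ell_g\|_2\|f\|_2\le Cg^{-r-d/2}R_r(g)\le Cg^{-2r-d/2}.$$

This proves a). It also gives

$$\operatorname{Var}\hat\theta_r(g)\le C\{n^{-1}g^{-r-d/2}R_r(g)+n^{-2}g^{-2r-d}\},$$

whereas

$$\{\mathbb E\hat\theta_r(g)\}^2\ge c\{n^{-1}g^{-r-d}R_r(g)+n^{-2}g^{-2r-2d}\}.$$

This proves b). For $g<g'$, the heat equation yields $\hat\theta_r(g)-\hat\theta_r(g')=\int_g^{g'}s\,\hat\theta_{r+2}(s)\,ds$. Part c) follows from Minkowski's inequality and part b) with $r+2$ in place of $r$. □

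*Proof of Theorem 2.* a) Let $\alpha$ be the index of $\tau$. For fixed $g$ we have $B(g)\to-\tau(g)<0$, so $g_{\rm BA}\to0$. By (3),

$$a_n:=\tau(g_{\rm BA})\sim K_1(0)\,n^{-1}g_{\rm BA}^{-r-d},\qquad g_{\rm BA}=n^{-1/(r+d+\alpha)+o(1)}. \tag{11}$$

Take $0<\varepsilon<\min\{\alpha,\,1/6,\,1/(r+d+\alpha)\}$. For large $n$ we then have $n^{-1}<g_{\rm BA}/2$ and $2g_{\rm BA}<n^{-\varepsilon}$. Summing the bound of Lemma 3 over the points $2^{-i}g$, we get w.o.p.

$$|\tilde\tau(g)-\tau(g)|\le Cn^{-1/2+\varepsilon}g^{\alpha-\varepsilon}\quad\text{for all }g\le n^{-\varepsilon}. \tag{12}$$

Since $\tau(g)\ge cg^\alpha$ near zero, it follows that $\tilde\tau/\tau=1+O(n^{-1/2+2\varepsilon})$ uniformly on $[n^{-1},2g_{\rm BA}]$.

The function $\hat a(g)=n^{-1}\{K_g(0)-U(g)\}$ is nonincreasing, because

$$K_g(0)-K_g(x)=(2\pi)^{-d}\int|t|^re^{-g^2|t|^2/2}\{1-\cos(t\cdot x)\}\,dt.$$

Hoeffding's inequality at the nonrandom point $g_{\rm BA}$, together with (3) and (11), shows that w.o.p.

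$$\hat a(g_{\rm BA})=a_n\{1+O(n^{-1/2}\log n)\}.$$

Put $\rho=n^{-1/2+3\varepsilon}$ and $g_\pm=(1\pm\rho)g_{\rm BA}$. As $g\tau'(g)/\tau(g)\to\alpha$, we have

$$\tau(g_\pm)=a_n\{1\pm\alpha\rho+o(\rho)\}. \tag{13}$$

The relative errors of $\tilde\tau$ and $\hat a(g_{\rm BA})$ are both $o(\rho)$, and $\tau$ is increasing. Hence, w.o.p.,

$$\tilde\tau(g)<\hat a(g_{\rm BA})\le\hat a(g)\ \text{ for }n^{-1}\le g\le g_-,\qquad\tilde\tau(g_+)>\hat a(g_{\rm BA})\ge\hat a(g_+).$$

So $g_-\le\hat g\le g_+$. Since $\varepsilon$ can be arbitrarily small, this proves a).

b) We have $\hat\theta_r(g)=(2\pi)^{-d}\int|t|^re^{-g^2|t|^2/2}|\varphi_n(t)|^2dt$, where $\varphi_n$ is the empirical characteristic function. Thus $\hat\theta_r$ is positive and decreasing. On the event $g_-\le\hat g\le g_+$,

$$|\hat\theta_r(\hat g)-\hat\theta_r(g_{\rm BA})|\le W:=\hat\theta_r(g_-)-\hat\theta_r(g_+).$$

By (3), (11) and (13), $\mathbb EW=O(\rho a_n)$. Lemma 4 c) then gives $\mathbb EW^2=O(\rho^2a_n^2)$. Outside this event both estimators are at most $K_1(0)n^{r+d}$, so the contribution to the mean square is $O(n^{-L})$ for every $L$.

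On the other hand, Lemma 4 a) and (11) give

$${\rm MSE}(g_{\rm BA})\ge cn^{-2}g_{\rm BA}^{-2r-d}\ge ca_n^2g_{\rm BA}^d.$$

Since $d/(r+d+\alpha)<1$, we have $\rho^2=o(g_{\rm BA}^d)$ for small $\varepsilon$. This proves the first assertion.

It remains to show that ${\rm MSE}(g_{\rm BA})\sim\inf_g{\rm MSE}(g)$. Fix $\delta\in(0,1]$ and take $n$ so large that $g_{\rm BA}<\delta$. For $g\le\delta$, Lemma 4 c) and the Cauchy–Schwarz inequality give

$${\rm MSE}(g_{\rm BA})^{1/2}\le\operatorname{sd}\hat\theta_r(g)+C\delta^{d/4}|B(g)|\le(1+C^2\delta^{d/2})^{1/2}\,{\rm MSE}(g)^{1/2}.$$

For $g>\delta$ we have ${\rm MSE}(g)\ge B(\delta)^2\to\tau(\delta)^2>0$, while ${\rm MSE}(g_{\rm BA})\to0$ by Lemma 4 b). Let $n\to\infty$ and then $\delta\to0$. □

*Proof of Theorem 3.* With $y=h^2|t|^2$, Parseval's identity gives

$${\rm MISE}(h)=\int(1-e^{-y/2})^2d\mu+n^{-1}\Big\{(4\pi h^2)^{-d/2}-\int e^{-y}d\mu\Big\}.$$

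The first term is positive and increasing in $h$. The second is nonnegative and tends to infinity as $h\to0$. Also, $\inf_h{\rm MISE}(h)\to0$. So minimizers exist for large $n$, and they tend to zero.

At $h=h_{\rm MISE}$ the derivative vanishes, which means that

$$nh^db_2(h)+h^d\int2ye^{-y}d\mu=c_d.$$

In particular $b_2(h)\le c_dn^{-1}h^{-d}$. Since $e^{-y/2}-e^{-y}\ge ye^{-y}/2$ and $\mu$ is finite, the Cauchy–Schwarz inequality gives $\int ye^{-y}d\mu\le Cb_2(h)^{1/2}$. The second term on the left is therefore $O(n^{-1/2})$.

Put $V(h)=nh^db_2(h)/c_d$, and let $\alpha$ be the index of $b_2$. We have shown that $V(h_{\rm MISE})=1+O(n^{-1/2})$. In particular, $h_{\rm MISE}=n^{-1/(d+\alpha)+o(1)}$.

The ratio $hV'(h)/V(h)$ does not depend on $n$ and tends to $d+\alpha$ as $h\to0$. Hence $V$ is increasing on a fixed neighbourhood of zero. For small $\varepsilon$ and $\rho=n^{-1/2+3\varepsilon}$,

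$$V\{(1\pm\rho)h_{\rm MISE}\}=1\pm(d+\alpha)\rho+o(\rho).$$

By Lemma 3, w.o.p. $\tilde b_2/b_2=1+O(n^{-1/2+2\varepsilon})$ uniformly on $[n^{-1},2h_{\rm MISE}]$. So the inequality defining $\hat h$ fails on $[n^{-1},(1-\rho)h_{\rm MISE}]$ and holds at $(1+\rho)h_{\rm MISE}$. □

*Proof of Theorem 4.* Because of the truncation, events of probability $O(n^{-L})$ for every $L$ can be ignored. Put $p=r+d$ and let $\alpha$ be the index of $\tau$. For every $j$,

$$\tilde\theta^{(j)}-\theta_r=(U-R_r)(2^{-j})+(\tilde\tau-\tau)(2^{-j}). \tag{14}$$

We study the two candidates in turn.

Let $\varepsilon$ be small and $j_1=\lceil\varepsilon\log_2n\rceil$. By Lemma 3, w.o.p. $\hat J\le j_1$. For $\hat J\le j<j_1$, inequality (5) gives

$$|\tilde\theta^{(j+1)}-\tilde\theta^{(j)}|=|\hat b_1(2^{-j})-\tilde b_1(2^{-j})|<2w(2^{-j}).$$

Sum these bounds, and apply Hoeffding's inequality and (12) to (14) with $j=j_1$. We obtain, w.o.p.,

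$$|\tilde\theta^{(\hat J)}-\theta_r|\le Cw(2^{-j_1})+Cn^{-1/2+\varepsilon}=O(n^{-1/2+(p+1)\varepsilon}). \tag{15}$$

Next let $g_*=2^{-J^*}$, which has order $n^{-1/(2r+d+1)}$. For small $\varepsilon$ the bound (12) at $g_*$ is $o(n^{-1/2})$. By (10) and (14), w.o.p.

$$\tilde\theta^{(J^*)}-\theta_r=\frac2n\sum_{i=1}^n\{\ell_{g_*}(X_i)-R_r(g_*)\}+D_{g_*}+o(n^{-1/2}), \tag{16}$$

with a nonrandom bound on the last term. Lemma 4 a) gives $\mathbb ED_{g_*}^2=o(n^{-1})$. Since $|U(g_*)|\le K_{g_*}(0)=o(n)$, the truncation is w.o.p. inactive for both candidates.

a) By Theorem 1 with $k=2$ and $\Psi(x,x')=K_1(x)K_1(x')$, the function $v$ has a power-log expansion. As $v(g)\ge R_r(g)^2\to\theta_r^2>0$, its index is $-\beta$ for some $\beta\ge0$. Hoeffding's inequality shows that w.o.p.

$$|\hat v-v(\gamma)|\le n^{-1/2}(\log n)\gamma^{-2p}=o(1).$$

If $\beta>0$, then $v(\gamma)\ge ce^{\beta\sqrt{\log n}}$. So w.o.p. $\tilde\theta_r=\tilde\theta^{(\hat J)}$, and (15) applies. If $\beta=0$, then $v(g_*)$ is bounded by a power of $\log n$. The first term in (16) has variance at most $4v(g_*)/n$, so both candidates have the required rate. As $\varepsilon$ is arbitrary, a) follows.

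b) Now $v(g)\to\mathbb E\ell(X_1)^2<\infty$, so w.o.p. $\tilde\theta_r=\tilde\theta^{(J^*)}$. Also, $\mathbb E\ell(X_1)=\lim_{g\to0} R_r(g)=\theta_r$. Replacing $\ell_{g_*}-R_r(g_*)$ by $\ell-\theta_r$ in (16) produces an error whose mean square is at most $4n^{-1}\int(\ell_{g_*}-\ell)^2f=o(n^{-1})$. This proves the first assertion. The others follow from the central limit theorem and the convergence of $\hat v$ to $\mathbb E\ell(X_1)^2$ in probability.

c) If $f\in L_3$, Hölder's inequality gives

$$\int(\phi_g*f-f)^2f\le\|\phi_g*f-f\|_3^2\,\|f\|_3\to0.$$

Conversely, $\phi_g*f\to f$ almost everywhere, so Fatou's lemma gives $\int f^3\le\liminf_{g\to0} v(g)$. This is finite under the condition in b). □
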